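# The price of calibrating a practicable robust counterpart from cost measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** The practicable robust counterpart of Delage, Gianoli and Sansò protects a sum of $n$ uncertain convex costs through a single budget $\Gamma$. They calibrate this budget from samples of the uncertain parameters, and leave open the case where only the costs of past decisions are recorded. We determine, up to logarithmic factors, how much excess budget a value-at-risk guarantee then requires in the worst case. Decisions range over the unit box, the cost curves are bounded, convex, Lipschitz and arbitrarily dependent, and the known nominal and upper curves are a constant apart. The number $K\ge n^2$ of observation periods is polynomial in $n$. The excess is $n^{2/3}$ for uniformly distributed historical loads and $n^{3/5}$ for one designed measurement per term and period. It is $\sqrt n/m^2$ for $2\le m\le n$ adaptive measurements. Excess is measured against the best budget for a risk level tightened by a tolerance $\eta\ge n^{-1/4}$. The matching lower bounds allow constant $\eta$ for non-adaptive single measurements, and require $\eta=O(1/\sqrt{\log K})$ for adaptive experiments. The results are statistical, and we make no claim of computational efficiency.

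**Key Words:** Robust optimization, budgeted uncertainty, value at risk, partial observation, minimax lower bounds

## 1 Introduction

An operator who wants to protect a network against congestion rarely sees the parameters that govern its delay curves. The records usually show the load that each link carried and the delay that followed. On any given day they reveal one point of each curve, and by the next day the curves have changed. The risk of a new routing depends on the joint behavior of the links at loads that may never have occurred together.

This difficulty arises for the Practicable Robust Counterpart (PRC) of Delage et al. (2015). Given a nominal curve $\hat f_i$ and an upper curve $f_i^+$ for each term, the PRC replaces the uncertain cost $S(x)=\sum_{i=1}^n h_i(x_i,\xi)$ with

$$
\mathrm{PRC}_\Gamma(x):=\max\Big\{\sum_{i=1}^n \big[\alpha_i f_i^+(x_i)+(1-\alpha_i)\hat f_i(x_i)\big]\;:\;\alpha\in[0,1]^n,\ \sum_i\alpha_i\le\Gamma\Big\}.
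$$

Their Proposition 3.5 uses samples of $\xi$ to select a budget that satisfies, with high confidence,

$$
\mathbb P\big(S(x)>\mathrm{PRC}_\Gamma(x)\big)\le\beta\qquad\text{for every feasible }x. \tag{1}
$$

At the end of their Section 3.3, and again in their conclusion, they ask how to proceed when only past decisions and the individual costs paid are known.

The budget $\Gamma=n$ always satisfies (1), so the question is how close to the smallest adequate budget one can get. Under the assumptions of Section 3, the answer is the rate $r$ in Table 1, up to logarithmic factors.

**Table 1:** Worst-case excess budget.

| Model | Data for each term in each period | Rate $r$ |
|---|---|---|
| (H) | one cost, at a uniformly distributed load | $n^{2/3}$ |
| (D$_1$) | one cost, at a chosen load | $n^{3/5}$ |
| (D$_m$), $m\ge2$ | $m$ costs, at adaptively chosen loads | $\sqrt n/m^2$ |

The article makes three contributions, all for bounded convex Lipschitz costs on the unit box.

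1. We give procedures that attain these rates with no assumption on the dependence between terms. In contrast, the rule of Delage et al. (2015) can have an excess of order $n$ even when $\xi$ is observed.
2. We show that adaptive experiments cannot improve the rates by more than logarithmic factors, provided the tolerance on the risk level is $O(1/\sqrt{\log K})$ and $K$ is polynomial. The hard instances are ones where $\Gamma=0$ would have been enough.
3. For non-adaptive single measurements, which include historical records, we prove the lower bounds for constant tolerance as well.

Section 2 reviews earlier work, and Section 3 states the model and the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives an example that separates our procedures from the original rule, and Section 7 concludes.

## 2 Related work

Bertsimas and Sim (2004) showed that a budget of order $\sqrt n$ is adequate for linear costs with independent symmetric perturbations. For unknown distributions, uncertainty sets can be calibrated by sampling (Calafiore and Campi 2005), hypothesis testing (Bertsimas et al. 2018) or order statistics (Hong et al. 2021). These methods observe the uncertain vector itself. Fairbrother et al. (2026) give recent data-driven constructions of budgeted sets for linear costs.

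Inference about decisions that were not taken is the subject of off-policy evaluation. Chandak et al. (2021) estimate the full distribution of a reward by importance sampling, with weights that grow exponentially in the number of components of a decision. Chaudhari et al. (2024) avoid this growth by assuming that the distribution function of the reward is additive over the components. A sum of random costs does not generally have this property.

The closest statistical results appear to be those of Tian et al. (2017) and Vinayak et al. (2019). They recover the distribution of the biases of many coins from a few tosses of each, and find an error that additional coins barely reduce. Our periods play the role of their coins. Here, however, each period produces $n$ dependent curves, the guarantee must cover all decisions, and measurements may be adaptive. We know of no earlier rates for this problem. The per-term errors $n^{-1/3}$ and $n^{-2/5}$ are those of nonparametric regression with $n$ observations (Stone 1982), although our procedures have $nK$ observations available.

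Several of our tools are classical. The upper bounds use inverse probability weighting (Horvitz and Thompson 1952), randomized rounding (Raghavan and Thompson 1987) and a variant of the sandwich approximation of convex functions (Rote 1992). One lower bound hides a parity, as in statistical query theory (Kearns 1998). The other matches moments, as in Lepski et al. (1999) and Cai and Low (2011).

## 3 A calibration model for the PRC formulation

Decisions range over $[0,1]^n$, with $n\ge2$. This is the feasible set when each of $n$ unit demands is split between its own congestible link and a bypass of known cost. A guarantee on the box also holds on every subset of it.

A *curve* is a convex, 1-Lipschitz function from $[0,1]$ to $[0,1]$. The curves $\hat f_i$ and $f_i^+$ are known and satisfy $f_i^+-\hat f_i\ge w>0$. An *admissible distribution* $F$ is any joint distribution of curves $h_1,\dots,h_n$ with $h_i\le f_i^+$. We identify $\xi$ with this tuple and omit it from the notation.

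Let $\Gamma^*_\gamma(F)$ be the smallest $\Gamma\in[0,n]$ for which (1) holds on $[0,1]^n$ with $\gamma$ in place of $\beta$.

In each of $K$ periods, a tuple of curves is drawn independently from $F$. It is measured in one of two ways.

- **Model (H).** We observe $X_i$ and $h_i(X_i)$ for every $i$. The loads $X_i$ are uniform on $[0,1]$, independent across terms and periods, and independent of the curves. We set $m=1$ in this model.
- **Model (D$_m$).** We may evaluate each curve at up to $m$ loads. Each evaluation may depend on all earlier ones, including those of the current period.

A measurement plan is *non-adaptive* if its loads are chosen independently of the curves.

**Definition 3.1** *Let $0<\eta<\beta\le1/2$ and $0<\epsilon\le1/10$. A possibly randomized procedure that returns $\bar\Gamma$ is* safe *if, for every admissible $F$,*
$$\mathbb P\big(\bar\Gamma\ge\Gamma^*_\beta(F)\big)\ge1-\epsilon .$$
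*It has* excess $\Delta$ at tolerance $\eta$ *if, for every admissible $F$,*
$$\mathbb P\big(\bar\Gamma\le\Gamma^*_{\beta-\eta}(F)+\Delta\big)\ge1-\epsilon .$$

The tolerance accounts for the usual sampling error in estimating a quantile. Let $\Delta^*$ be the infimum of those $\Delta$ for which, whatever the known curves, some safe procedure has excess $\Delta$.

**Theorem 3.1** *Fix $\beta$, $\epsilon$, $w\le1/4$ and $B\ge2$. Let $n$ be sufficiently large, $n^2\le K\le n^B$, $m\le n$ and $n^{-1/4}\le\eta\le\beta/2$. With $r$ as in Table 1, and with positive constants depending only on the fixed parameters,*
$$
c\,\frac{r}{\log^5 n}\;\le\;\Delta^*\;\le\;C\,r\log^2 n
$$
*in each of the following cases:*

1. *model (H), and model (D$_1$) restricted to non-adaptive plans;*
2. *model (D$_m$), for any $m\ge1$, if in addition $\eta\le\beta/(6\sqrt{2+\log K})$.*

In the second case it follows that $n^{1/4}$ measurements per term and period, up to logarithmic factors, are necessary and sufficient to calibrate $\Gamma$ to within one unit.

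The theorem is deduced in Section 5.3. Until then, $c$, $C$ and the constants in $O(\cdot)$ are absolute. Logarithms are natural.

## 4 Calibration from cost measurements

**Proposition 4.1** *Let $K_0=C\eta^{-2}\big(n\log(nm)+\log(1/\epsilon)\big)$. There are safe procedures with the following excess at tolerance $\eta$:*

1. *$O\big(w^{-1}n^{2/3}\log(2/\eta)\big)$ in model (H), if $K\ge K_0$;*
2. *$O\big(w^{-1}n^{3/5}\log(2/\eta)\big)$ in model (D$_1$), with a non-adaptive plan, if $K\ge n^{2/5}K_0$;*
3. *$O\big(w^{-1}\sqrt n\,m^{-2}\log(nm)\log(2/\eta)\big)$ in model (D$_m$) with $m\ge2$, if $K\ge K_0$.*

### 4.1 A reduction to finitely many statistics

Define the curves $\varphi_{i,u}=\max\{\hat f_i,\,f_i^+-u\}$. Linear programming duality, as in Corollary 3.1 of Delage et al. (2015), gives for $\Gamma\in[0,n]$

$$
\mathrm{PRC}_\Gamma(x)=\min_{u\in[w,1]}\Big\{\Gamma u+\sum_i\varphi_{i,u}(x_i)\Big\}.
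$$

The restriction to $[w,1]$ loses nothing, because the expression has slope $\Gamma-n\le0$ for $u<w$ and slope $\Gamma\ge0$ for $u>1$. Let

$$
G_u(x)=S(x)-\sum_i\varphi_{i,u}(x_i),\qquad R_\gamma(u)=\sup_{x\in[0,1]^n}\mathrm{VaR}_\gamma\big(G_u(x)\big),
$$

where $\mathrm{VaR}_\gamma(Y)=\min\{y:\mathbb P(Y>y)\le\gamma\}$. The function $R_\gamma$ is $n$-Lipschitz, and for $\Gamma\in[0,n]$,

$$
\Gamma\ge\Gamma^*_\gamma(F)\iff R_\gamma(u)\le\Gamma u\ \text{ for all }u\in[w,1]. \tag{2}
$$

**Definition 4.1** *A* $\rho$-surrogate *at $u$ consists of a measurement plan for one period, a finite set $T\subset[0,1]^n$, and statistics $(Y_t)_{t\in T}$ of the measurements, such that under every admissible $F$:*

- *(a) for each $x\in[0,1]^n$, some $t\in T$ satisfies $\mathbb P(Y_t<G_u(x)-\rho)\le\eta/4$;*
- *(b) each $t\in T$ satisfies $\mathbb P(Y_t>G_u(t)+\rho)\le\eta/4$.*

**Lemma 4.1** *Let $U=\{w+j\rho/n:j=0,1,\dots\}\cap[w,1]$. Suppose that each $u\in U$ has a $\rho$-surrogate with $|T|\le\bar T$. Then there is a safe procedure with excess $3\rho/w$ that uses $\lceil8\eta^{-2}\log(2|U|\bar T/\epsilon)\rceil$ periods for each $u\in U$. If the plan does not depend on $u$, the same periods serve all $u$.*

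**Proof of Lemma 4.1:** Let $Q(u)$ be the largest, over $t\in T$, of the empirical values of $\mathrm{VaR}_{\beta-\eta/2}(Y_t)$. The procedure returns the projection $\bar\Gamma$ onto $[0,n]$ of
$$\max_{u\in U}\frac{Q(u)+2\rho}{u}.$$

An empirical distribution function based on $k$ independent samples has uniform error above $z$ with probability at most $2e^{-2kz^2}$ (Massart 1990). Hence, with probability at least $1-\epsilon$, all those in use are accurate to within $\eta/4$. We work on this event.

Each $t$ then satisfies $\mathbb P(Y_t>Q(u))\le\beta-\eta/4$, where the probability refers to a fresh period. Property (a) gives $R_\beta(u)\le Q(u)+\rho$.

Property (b) gives $\mathbb P(Y_t>R_{\beta-\eta}(u)+\rho)\le\beta-3\eta/4$. The corresponding empirical frequency is at most $\beta-\eta/2$, so $Q(u)\le R_{\beta-\eta}(u)+\rho$.

If $\bar\Gamma=n$, safety is immediate. Otherwise, take any $u'\in[w,1]$ and let $u$ be the largest point of $U$ not exceeding it. Then
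$$R_\beta(u')\le R_\beta(u)+\rho\le Q(u)+2\rho\le\bar\Gamma u\le\bar\Gamma u',$$
and (2) gives $\bar\Gamma\ge\Gamma^*_\beta(F)$. Finally, (2) also gives $Q(u)+2\rho\le\Gamma^*_{\beta-\eta}(F)\,u+3\rho$, which bounds the excess by $3\rho/w$. □

**Remark 1** If whole curves are observed, one may take $Y_t=G_u(t)$ on a grid of spacing $1/n^2$. This gives excess $O(1/(wn))$ with $K_0$ periods. The rates in Table 1 are therefore caused by partial observation.

### 4.2 Constructing the surrogates

We use the following bisection rule for a curve $f$ and an integer $N\ge1$. Starting from $[0,1]$, split an interval in half whenever the chord of $f$ exceeds $f$ at the midpoint by more than $N^{-2}$. The next lemma is proved in Appendix A.

**Lemma 4.2** *The rule stops with at most $3N+1$ intervals, after at most $6N+3$ evaluations of $f$. Each interval has length at least $N^{-2}$, and on it the chord exceeds $f$ by at most $2N^{-2}$.*

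**Proof of Proposition 4.1:** Put $\ell=\log(16/\eta)$. In each model we construct an estimate $\tilde S(t)$ of $S(t)$ and set $Y_t=\tilde S(t)-\sum_i\varphi_{i,u}(t_i)$. Note that $G_u$ is 2-Lipschitz in each coordinate.

**Step 1: Model (H).** Divide $[0,1]$ into $N=\lceil n^{1/3}\rceil$ equal bins. Let $T$ be the set of vectors of bin midpoints, and define
$$\tilde S(t)=\sum_i N\,\mathbf 1\{X_i\text{ lies in the bin of }t_i\}\,h_i(X_i).$$
Given the curves, the summands are independent, lie in $[0,N]$, and have second moment at most $N$. Their means are within $1/(2N)$ of $h_i(t_i)$. Bernstein's inequality gives
$$|\tilde S(t)-S(t)|\le \frac{n}{2N}+\sqrt{2nN\ell}+N\ell$$
except with probability $2e^{-\ell}=\eta/8$. Every $x$ has a point $t\in T$ with $|G_u(x)-G_u(t)|\le n/N$ for all realizations. We thus obtain a surrogate with $\rho=Cn^{2/3}\ell$.

**Step 2: Model (D$_1$).** Let $N=\lceil n^{1/5}\rceil$. Apply the bisection rule to the *known* curve $\varphi_{i,u}$, and let $T_i$ be the resulting set of at most $5N$ endpoints. Put $T=\prod_iT_i$. Measure each $h_i$ at an independent uniform point $X_i\in T_i$, and define
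$$\tilde S(t)=\sum_i|T_i|\,\mathbf 1\{X_i=t_i\}\,h_i(X_i).$$
This estimate is unbiased given the curves. As in Step 1, its error is at most $\sqrt{10nN\ell}+5N\ell$ except with probability $\eta/8$. This gives (b).

For (a), fix $x$. Round each $x_i$ independently to one of its two neighbors in $T_i$, obtaining $X_i'$ with $\mathbb EX_i'=x_i$. For fixed curves, Jensen's inequality and Lemma 4.2 give
$$\mathbb E\,h_i(X'_i)\ge h_i(x_i),\qquad \mathbb E\,\varphi_{i,u}(X_i')\le\varphi_{i,u}(x_i)+2N^{-2}.$$
By Hoeffding's inequality,
$$G_u(X')\ge G_u(x)-2nN^{-2}-\sqrt{2n\ell} \tag{3}$$
except with probability $e^{-\ell}$ over the rounding. Averaging over the curves shows that there is a *fixed* value $t$ of $X'$ for which (3) fails with probability at most $\eta/16$ under $F$. Combined with the estimation error, this gives (a) with $\rho=Cn^{3/5}\ell$.

The plan depends on $u$, but there are only $|U|=O(n^{2/5})$ values to cover.

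**Step 3: Model (D$_m$), $m\ge2$.** Let $M$ be the power of two in $[\sqrt n\,m^2,\,2\sqrt n\,m^2)$, and put $T=\{0,1/M,\dots,1\}^n$. For each curve $h$ we construct an estimate $\tilde h$ that is unbiased at every grid point and always has error $O(m^{-2}\log M)$ there.

Suppose first that $m<17$. With probability $1/2$, measure $h(0)$ and put $\tilde h\equiv2h(0)$. Otherwise choose $l$ uniformly in $\{1,\dots,M\}$ and put
$$\tilde h(j/M)=2M\big[h(l/M)-h((l-1)/M)\big]\mathbf 1\{l\le j\}.$$
The expectation telescopes to $h(j/M)$, and $|\tilde h|\le2$.

Now suppose that $m\ge17$. Apply the bisection rule to $h$ itself, with $N=\lfloor m/17\rfloor$. Since $M\ge N^2$, each final interval is a union of grid cells. Consider one with $p$ cells, and let $d_0,\dots,d_p$ be the values of the chord minus $h$ at its grid points. This sequence is concave, vanishes at both ends, and lies in $[0,2N^{-2}]$. Its increments $v_l=d_l-d_{l-1}$ are nonincreasing, so $lv_l\le d_l$ and $(p+1-l)v_l\ge-d_{l-1}$. Therefore
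$$|v_l|\le 2N^{-2}\Big(\frac1l+\frac1{p+1-l}\Big).$$

Choose $l$ with probability $\pi_l$ proportional to the expression in parentheses, and obtain $v_l$ with two measurements. Then $(v_l/\pi_l)\mathbf 1\{l\le j\}$ is unbiased for $d_j$ and has absolute value at most $4N^{-2}(1+\log M)$. Subtracting it from the chord defines $\tilde h$ on this interval. The total number of measurements is at most $(6N+3)+2(3N+1)\le m$.

In both cases, randomize independently across terms and put $\tilde S(t)=\sum_i\tilde h_i(t_i)$. By Hoeffding's inequality, its error is $O(\sqrt{n\ell}\,m^{-2}\log M)$ except with probability $\eta/8$. Moving $x$ to the nearest grid point changes $G_u$ by at most $n/M\le\sqrt n/m^2$. We obtain a surrogate with $\rho=C\sqrt n\,m^{-2}\ell\log(nm)$.

In all three steps $\log(|U|\bar T)=O(n\log(nm))$, so Lemma 4.1 completes the proof. □

## 5 Limits of calibration

All our lower bounds use the same known curves,

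$$
\hat f_i(x)=\hat f(x):=\frac{1+x+x^2}{4},\qquad f_i^+=\hat f+\frac14, \tag{4}
$$

for which $\mathrm{PRC}_\Gamma(x)=\sum_i\hat f(x_i)+\Gamma/4$. We write $h_i=\hat f+e_i$. Such a curve is admissible if $|e_i|\le1/4$, $e_i$ is $1/4$-Lipschitz, and $e_i(x)+x^2/4$ is convex.

For an integer $N$, define a hinge near full load and $N$ bumps with disjoint interiors:

$$
b(x)=\max\{0,\,1-N(1-x)\},\qquad b_j(x)=\sin^2(\pi Nx)\,\mathbf 1\Big\{\tfrac{j-1}N\le x\le\tfrac jN\Big\}.
$$

Each bump is continuously differentiable, with $|b_j'|\le\pi N$ and, almost everywhere, $|b_j''|\le2\pi^2N^2$. The Lipschitz and convexity requirements are therefore met in two cases:

- by any combination of the bumps with coefficients of absolute value at most $1/(40N^2)$;
- by any multiple of the hinge with coefficient in $[0,1/(4N)]$.

### 5.1 Adaptive experiments

An adaptive procedure can search for loads at which the costs behave unusually and then concentrate its measurements there. To prevent this, we place the risk in a dependence among $s$ loads that leaves every proper subset of them unchanged.

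**Proposition 5.1** *Let $s$ be an odd positive integer, and suppose that*
$$n\ge(130\,s^3K^{1/s})^5,\qquad \eta\le\frac{\beta}{6\sqrt s}.$$
*In each model, with the known curves (4), there is an admissible $F_0$ with $\Gamma^*_{\beta-\eta}(F_0)=0$ under which every safe procedure returns*
$$
\bar\Gamma\ge\frac{c\,r}{s^4K^{2/s}\sqrt{\log(nmK)}}
$$
*with probability greater than $1/2$.*

**Proof of Proposition 5.1:** We construct $F_0$ and a family of distributions $F_J$ that require a large budget. We then show that some $F_J$ is hard to distinguish from $F_0$.

**Step 1: The distributions.** Put
$$\theta=K^{1/s},\qquad g=\lfloor n/s\rfloor,\qquad L=25+4\log(nmK).$$
Since $g\ge n/(2s)$, the hypothesis gives $g^{1/5}\ge65s^2\theta$. Form $s$ groups of $g$ terms. The remaining terms always equal $\hat f$.

A period is *active* with probability $2(\beta-\eta)$. In an inactive period, all $e_i$ vanish. In an active period, group $a$ receives signs $\sigma_{aj}\in\{-1,1\}$. The index $j$ ranges over $\{1,\dots,N\}$ in the designed models, and takes only the value 1 in model (H). Each term $i$ of group $a$ is perturbed as follows.

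| Model | $e_i(x)$ | $N$ | $\tau\sqrt L$ |
|---|---|---|---|
| (H) | $Z_i+\delta[(1+\sigma_{a1})b(x)-1]$ | $\lfloor g^{1/3}\rfloor$ | $1/8$ |
| (D$_1$) | $Z_i+\delta\sum_j\sigma_{aj}b_j(x)$ | $\lfloor g^{1/5}\rfloor$ | $1/8$ |
| (D$_m$), $m\ge2$ | $\sum_j(Z_{ij}+\delta\sigma_{aj})b_j(x)$ | $\lceil64s^2m\theta\rceil$ | $1/(80N^2)$ |

The variables $Z$ are independent $\mathcal N(0,\tau^2)$ variables, clipped to $[-\tau\sqrt L,\tau\sqrt L]$ and independent of the signs. The amplitude is

$$
\delta=\tau\sqrt{\frac{N}{gm\theta}}. \tag{5}
$$

In the three rows, $\delta$ is at most $1/(40N)$, $1/(40N^2)$ and $1/(80N^2)$ respectively, so the curves are admissible. In every row, $64s^2m\theta\le N\le nm$.

Under $F_0$, the signs are independent and uniform. For a choice $J=(J_1,\dots,J_s)$ of one index per group, let $F_J$ give the signs the density $1+\chi_J/2$ relative to the uniform distribution, where
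$$\chi_J=(-1)^{(s-1)/2}\prod_{a=1}^s\sigma_{aJ_a}.$$

**Step 2: The budgets.** Fix $x$ and consider an active period under $F_0$. In the designed models, $\sum_ie_i(x_i)$ is symmetric about zero. In model (H) it is bounded above by a symmetric variable, because $e_i(x)\le Z_i+\delta\sigma_{a1}b(x)$. The total cost thus exceeds its nominal value with overall probability at most $\beta-\eta$. Hence $\Gamma^*_{\beta-\eta}(F_0)=0$.

Under $F_J$, let $x^J$ place the terms of group $a$ at the peak of $b_{J_a}$, or at full load in model (H). In an active period,
$$\sum_ie_i(x^J_i)=\delta g\sum_a\sigma_{aJ_a}+W,$$
where $W$ has mean zero and variance at most $sg\tau^2$. By Chebyshev's inequality and (5),
$$\mathbb P(W\le-\delta g/2)\le\frac{4sm\theta}{N}\le\frac1{16s}.$$

For uniform signs,
$$\mathbb E\Big[\chi_J\,\mathrm{sign}\Big(\sum_a\sigma_{aJ_a}\Big)\Big]=2^{1-s}\binom{s-1}{(s-1)/2}\ge\frac1{\sqrt{2s}}.$$
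Indeed, averaging over the first sign gives zero unless the other $s-1$ signs sum to zero, and in that case it gives one. Under $F_J$, the sum $\sum_a\sigma_{aJ_a}$ is therefore at least 1 with probability at least $1/2+1/(4\sqrt{2s})$. It follows that
$$
\mathbb P_{F_J}\Big(\sum_ie_i(x_i^J)>\frac{\delta g}2\Big)\ge2(\beta-\eta)\Big(\frac12+\frac1{9\sqrt s}\Big)>\beta .
$$
Hence $\Gamma^*_\beta(F_J)>2\delta g$ for every $J$.

**Step 3: The information in one period.** We now remove the clipping and extend the procedure arbitrarily to the resulting data. Under any of our distributions, this alters the experiment with probability at most $2KnNe^{-L/2}<0.01$.

We also give the procedure extra information. It learns whether each period is active. When $m\ge2$, a measurement of term $i$ in cell $j$ reveals the coefficient $Z_{ij}+\delta\sigma_{aj}$, so repeated measurements of that term in that cell can be ignored.

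Fix the procedure's random seed and its record of earlier periods, and consider an active period. After known quantities are subtracted, the procedure receives at most $mg$ observations per group. Each has the form
$$\delta z\,\sigma_{aj}+Z,$$
where $z\in[0,1]$ is known and $Z$ is a fresh Gaussian variable. In the designed models, $(a,j,z)$ is determined by earlier observations. In model (H), we reveal the terms in a fixed order, and $z=b(X)$ for a fresh uniform load $X$, so that $\mathbb Ez^2\le1/N$.

The likelihood is a product of factors that each involve one sign. Under $F_0$, the signs therefore remain independent given the observations. Let $\mu_{aj}$ be the current conditional mean of $\sigma_{aj}$, and let $A_a$ be the average of $\mu_{aj}^2$ over $j$.

One observation changes a single mean, from $\mu$ to $\mu'$, by a martingale increment. Conditionally on the past and on $z$, Pinsker's inequality bounds $\mathbb E(\mu'-\mu)^2$ by twice the mutual information between the sign and the observation. This information is at most the divergence of $\mathcal N(\pm\delta z,\tau^2)$ from $\mathcal N(0,\tau^2)$, which equals $\delta^2z^2/(2\tau^2)$. In all three models, an observation in group $a$ thus increases $A_a$ in conditional expectation by at most
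$$\kappa=\frac{\delta^2}{N\tau^2}.$$

Let $k_a$ be $mg$ minus the number of observations made so far in group $a$. Each observation affects one factor of
$$\prod_{a=1}^s(A_a+\kappa k_a),$$
and does not increase that factor in conditional expectation. The product is therefore a nonnegative supermartingale. By (5), its initial value is $(\kappa mg)^s=\theta^{-s}=1/K$. At the end of the period we have

$$
\mathbb E_{F_0}\prod_aA_a\le\frac1K. \tag{6}
$$

**Step 4: The information in all periods.** The likelihood ratio of the period's observations, under $F_J$ relative to $F_0$, is $1+y_J/2$, where
$$y_J=\mathbb E_{F_0}[\chi_J\mid\text{observations}]=(-1)^{(s-1)/2}\prod_a\mu_{aJ_a}.$$
We have $\mathbb E_{F_0}y_J=0$, and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. The Kullback–Leibler divergence for this period therefore satisfies
$$-\mathbb E_{F_0}\log(1+y_J/2)\le\tfrac14\,\mathbb E_{F_0}\,y_J^2 .$$
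The average of $y_J^2$ over $J$ equals $\prod_aA_a$. By (6), the average divergence is at most $1/(4K)$. Inactive periods contribute nothing.

In the chain rule for this divergence, earlier periods are averaged under $F_0$, which does not depend on $J$. The divergence of the complete record is thus at most $1/4$ on average over $J$, and hence for some $J$. For that $J$, Pinsker's inequality bounds the total variation distance by $\sqrt{1/8}<0.36$.

A safe procedure returns $\bar\Gamma>2\delta g$ under $F_J$ with probability at least $0.9$. After clipping is restored, it does so under $F_0$ with probability at least $0.9-0.36-0.02>1/2$. Finally,
$$2\delta g=2\tau\sqrt{\frac{gN}{m\theta}}\ge\frac{c\,r}{s^4\theta^2\sqrt L}$$
in each row of the table. □

**Remark 2** The tolerance need not vanish for Proposition 5.1 to be informative. If $K\le n^B$, $m\le n$ and $s>5B$ is a fixed odd integer, it gives an excess of order at least $r\,n^{-2B/s}/\sqrt{\log n}$ at the constant tolerance $\beta/(6\sqrt s)$.

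### 5.2 Historical records and other non-adaptive plans

For non-adaptive single measurements, the obstruction persists even when the nominal cost is almost never exceeded.

**Proposition 5.2** *Let $L=25+4\log(nK)$ and $n\ge CL^{25}$. Consider model (H), or model (D$_1$) with a non-adaptive plan, with the known curves (4). For every safe procedure there is an admissible $F_0$ such that $\Gamma^*_\gamma(F_0)=0$ for all $\gamma\ge(nK)^{-2}$, and yet*
$$\mathbb P_{F_0}\big(\bar\Gamma\ge c\,r/L^{5/2}\big)>1/2.$$

The proof uses the following lemma, established in Appendix B.

**Lemma 5.1** *Let $q\ge1$ be an integer and $\omega=1/(10q^2)$. There are distributions $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,1]$, with $\nu_1(\{\omega\})>0.7$, that have the following property. For every $\psi\in[0,1]$, the two laws of $\psi V+\mathcal N(0,1)$ obtained from $V\sim\nu_0$ and $V\sim\nu_1$, with independent noise, are within $2^{(1-q)/2}$ in total variation.*

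**Proof of Proposition 5.2:**

**Step 1: The distributions.** Take $N=\lfloor n^{1/3}\rfloor$ in model (H) and $N=\lfloor n^{1/5}\rfloor$ in model (D$_1$). Put
$$q=\lceil L\rceil,\qquad \tau=\frac1{8\sqrt L},\qquad\delta=\tau\sqrt{\frac N{2n}},\qquad d=\frac{\delta\omega}3 .$$
Let the $Z_i$ be clipped Gaussian variables as before. In the two models respectively, define
$$e_i(x)=Z_i-d+\delta[(1+V)b(x)-1],\qquad e_i(x)=Z_i-d+\delta V\,b_{J_i}(x).$$
The variable $V$ is common to all terms and is drawn afresh in each period. The indices $J_i$ will be fixed in Step 3. Let $F_0$ and $F_1$ correspond to $V\sim\nu_0$ and $V\sim\nu_1$. Both are admissible, because $\delta\le1/(40N)$ in the first model and $\delta\le1/(40N^2)$ in the second.

**Step 2: The budgets.** The hypothesis on $n$ ensures $N\ge1800Lq^4$, and hence $nd\ge\tau\sqrt{nL}$. Symmetric clipping does not increase the moment generating function of a centered Gaussian variable. Each of the events $\sum_iZ_i\ge nd$ and $\sum_iZ_i\le-nd$ therefore has probability at most $e^{-L/2}\le e^{-12}(nK)^{-2}$.

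Under $F_0$ we have $V\le0$, so $\sum_ie_i(x_i)\le\sum_iZ_i-nd$ for every $x$. This proves the claim about $\Gamma^*_\gamma(F_0)$.

Under $F_1$, place each term at the peak of its hinge or bump. When $V=\omega$, the total perturbation is $\sum_iZ_i+2nd$. It therefore exceeds $nd$ with probability greater than $1/2$, and $\Gamma^*_\beta(F_1)>4nd$.

**Step 3: Indistinguishability.** Call a measurement a *hit* if the term's hinge or bump is nonzero at the measured load. In model (D$_1$), first draw the $J_i$ independently and uniformly from $\{1,\dots,N\}$. In both models, the number of hits in a period is then stochastically dominated by a binomial variable with parameters $n$ and $1/N$.

By Chernoff's bound, all periods have at most $2n/N$ hits except with probability $Ke^{-n/(3N)}<0.01$. Fix indices $J_i$ for which this probability, now over the loads alone, is below $0.01$.

Remove the clipping, at a cost below $0.01$ under each distribution, and condition on loads with at most $2n/N$ hits per period. After known quantities are subtracted, a period yields a vector $\delta Vz+Z$. Here $z$ is known, $\|z\|_2^2\le2n/N$, and $Z\sim\mathcal N(0,\tau^2I)$. Only the component along $z$ depends on $V$. After scaling, it has the form in Lemma 5.1 with $\psi=\delta\|z\|_2/\tau\le1$.

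The complete records under $F_0$ and $F_1$ are thus within $0.03+K2^{(1-q)/2}<0.04$ in total variation. Safety under $F_1$ forces $\bar\Gamma>4nd$ under $F_0$ with probability at least $0.86$. Finally, $4nd\ge c\sqrt{nN}/L^{5/2}$, and $\sqrt{nN}$ is of order $r$. □

### 5.3 Combining the bounds

**Proof of Theorem 3.1:** For large $n$, the conditions $K\ge n^2$, $m\le n$ and $\eta\ge n^{-1/4}$ imply $K\ge n^{2/5}K_0$. Proposition 4.1 then gives the upper bounds.

If $\Gamma^*_{\beta-\eta}(F_0)=0$, a procedure with excess $\Delta$ returns $\bar\Gamma\le\Delta$ under $F_0$ with probability at least $0.9$. The lower bound in the first case thus follows from Proposition 5.2, since $\beta-\eta\ge\beta/2\ge(nK)^{-2}$.

For the second case, apply Proposition 5.1 with $s$ the smallest odd integer that is at least $\log K$. Then $K^{1/s}\le e$ and $s\le2+\log K=O(\log n)$, so its hypotheses hold for large $n$. It gives $\Delta^*\ge c\,r/\log^{9/2}n$. □

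## 6 An illustrative example

The rule of Delage et al. (2015) selects an order statistic of the observed totals $\sum_i\mathcal D_i(h_i)$, where
$$\mathcal D_i(h_i)=\sup_x\frac{h_i(x)-\hat f_i(x)}{f_i^+(x)-\hat f_i(x)}.$$
Take the known curves (4), and let $h_i(x)=\hat f(x)+\zeta_i(2x-1)/8$ with independent uniform signs $\zeta_i$. Every realization has $\mathcal D_i(h_i)=1/2$, so the rule returns $n/2$ however much data it receives. Their suggestion for cost records, which uses the largest total compatible with the measurements, cannot return less.

Hoeffding's inequality, on the other hand, gives $\Gamma^*_\gamma\le\sqrt{(n/2)\log(1/\gamma)}$. For fixed $\beta$, $\eta$ and $\epsilon$, Proposition 4.1 therefore returns a safe budget of $O(n^{2/3})$ from $O(n\log n)$ historical periods.

The difference arises because the original statistic bounds the cost at all decisions on a single event. This is a stronger property than (1), which allows the exceptional event to depend on the decision.

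## 7 Conclusion

For bounded convex Lipschitz costs on a box, the PRC budget can be calibrated from cost measurements alone, with an excess sublinear in $n$ and with no independence assumption on the costs. In the regimes of Theorem 3.1, the order of this excess is set by how each period is measured. Choosing the loads reduces it from $n^{2/3}$ to $n^{3/5}$, and a second measurement reduces it to $\sqrt n$. Collecting polynomially more periods changes it by at most logarithmic factors.

Three questions remain open. Our procedures maximize an empirical quantile over an exponentially large set, and we do not know whether the same rates can be reached in polynomial time. We have not determined the exact exponents for adaptive experiments at a large constant tolerance. Finally, general flow conservation constraints restrict both the decisions and the possible experiments, and may lead to other rates.

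## Appendix A Proof of Lemma 4.2

For an interval $I$, let $D(I)$ be the gap between the chord and $f$ at its midpoint. Let $\Lambda(I)$ be the increase in the slope of $f$ over its interior. Convexity gives $D(I)\le|I|\Lambda(I)/4$. The values $\Lambda(I)$ sum to at most 2 over intervals with disjoint interiors.

Hence at most $\min\{2^l,\,N^22^{-l-1}\}$ intervals of length $2^{-l}$ are split. The levels with $2^l\le N$ contribute at most $2N$ splits, and the other levels at most $N$. There are thus at most $3N+1$ final intervals. Only their endpoints and midpoints are evaluated, which makes at most $6N+3$ evaluations.

Since $D(I)\le|I|/2$, a split interval has length greater than $2N^{-2}$. This gives the bound on lengths. Finally, the chord minus $f$ is concave and nonnegative on each interval, so its maximum is at most twice its value at the midpoint. □

## Appendix B Proof of Lemma 5.1

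Let $z_k=-k^2/q^2$ for $k=0,\dots,q$. Lagrange interpolation gives coefficients $\lambda_k$ such that
$$P(\omega)=\sum_{k=0}^q\lambda_kP(z_k)$$
for every polynomial $P$ of degree at most $q$. They satisfy $\sum_k\lambda_k=1$ and $\lambda_0>0$. For $k\ge1$,
$$
|\lambda_k|=\frac1{10k^2}\cdot\frac{2(q!)^2}{(q-k)!\,(q+k)!}\prod_{\substack{1\le j\le q\\ j\ne k}}\Big(1+\frac1{10j^2}\Big)\le\frac{e^{\pi^2/60}}{5k^2}.
$$
The total negative mass $\lambda^-:=\sum_k\max\{-\lambda_k,0\}$ is therefore below $0.4$.

Let $\nu_0$ put weight $\max\{\lambda_k,0\}$ on each $z_k$. Let $\nu_1$ put weight 1 on $\omega$ and weight $\max\{-\lambda_k,0\}$ on each $z_k$. Divide both by their common total mass $1+\lambda^-$. The resulting distributions have the same first $q$ moments, and $\nu_1(\{\omega\})>1/1.4>0.7$.

The density of $\mathcal N(v,1)$ relative to $\mathcal N(0,1)$ is $\sum_{k\ge0}v^k\mathrm{He}_k/k!$. The Hermite polynomials $\mathrm{He}_k$ are orthogonal under $\mathcal N(0,1)$, with squared norms $k!$. Since $|\psi V|\le1$, the difference between the two relative densities has squared norm at most
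$$\sum_{k>q}\frac4{k!}\le4\cdot2^{1-q}.$$
The total variation distance is at most half of this norm, that is, at most $2^{(1-q)/2}$. □
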